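# Critical avalanches of the contact process in a rarely adverse environment

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how a shared environment reshapes the critical point of a spreading process. We consider the discrete-time contact process on $\mathbb Z^d$, $d\ge1$, whose activation probability is switched between a supercritical and a subcritical value by a two-state Markov chain. We assume that switches to the subcritical state are sufficiently rare, and we tune the transition through the duration of the subcritical periods.

At the critical point, we prove that an avalanche lasts between $t$ and $2t$ with probability of exact order $(\log t)^{-2}$. Finite durations and sizes thus follow Zipf's law with a logarithmic correction. The mean density relaxes as $1/\log t$, as predicted by the strong-noise renormalization group, but towards a positive limit. A torus of side $R$ stays active for a mean time of order $R\log^2R$. Just above the critical point, avalanches have power-law tails whose exponents vary continuously along a crackling-noise line of slope $d+1$.

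## 1 Introduction

Scale-free neuronal avalanches [2] have two standard explanations. Interactions may place the network near an absorbing phase transition, or an unobserved environment may modulate all units together [3]. Nicoletti's thesis [1] studies both. It shows that a shared modulation alone produces power laws obeying the crackling-noise relation, it takes the contact process as its model of true criticality, and it calls for descriptions that combine intrinsic and extrinsic activity. This leads to a basic question: what are the signatures of criticality when the contact process itself lives in a switching environment?

Temporal disorder is expected to destabilize directed percolation [5] and to create a temporal Griffiths phase [6]. Vojta and Hoyos [7] found a Kosterlitz–Thouless flow with a renormalization group that neglects spatial fluctuations. They predicted a continuous transition at which the density decays to zero as $1/\log t$. Barghathi, Vojta and Hoyos [8] supported this picture numerically, and noted that a proof would have to control those fluctuations.

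On the rigorous side, Kesten, Sidoravicius and Vares [9] proved survival in $d=1$ when independent adverse layers are rare enough. Their result does not reach the critical point. The critical contact process is known to die out both without an environment [10] and with an independent environment at each site [11].

Here, we obtain the critical laws up to multiplicative constants, in every dimension, when adverse periods are rare. The central quantity is the probability $f_n$ that a time window of length $2^n$ contains an episode able to kill a population of radius $2^n$. At criticality we prove
$$f_n\asymp\Big(\sum_{m\ge n}f_m\Big)^2,$$
where $\asymp$ means that the ratio stays between two positive constants. This is a rigorous form of the critical line of the flow in [7], and it gives $f_n\asymp n^{-2}$.

The same exponent appears in the hierarchical Derrida–Retaux model [13]. The feedback argument of Section 3 is inspired by the work of Aizenman and Newman on inverse-square percolation [12]. The block events of the Appendix are of a standard type [14].

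### 1.1 The contact process in a switching environment

The environment is a Markov chain $\omega_t\in\{+,-\}$. It jumps from $+$ to $-$ with probability $w_-$, and from $-$ to $+$ with probability $w_+$. We call the state $-$ *adverse*. Given $\omega$, the sites $(x,t)$ are open independently with probability $p_{\omega_t}$.

A *path* over $[a,b]$ stays put or moves to a nearest neighbor at each step, and visits open sites at the times $a+1,\dots,b$. We write $\xi^A_{a,b}$ for the set of endpoints of such paths starting in $A$. Distances are in the sup norm, and $B_M$ is the ball of radius $M$.

We fix $0<p_-<p_c<p_+<1$, where $p_c$ is the critical point in a constant environment. An avalanche has duration $T=\inf\{t:\xi^0_{0,t}=\emptyset\}$ and size $S=\sum_t|\xi^0_{0,t}|$. The law given $\omega$ is $\mathsf P$. The joint law with $\omega_0=\pm$ is $\mathbb P_\pm$.

We use the following known facts [15, Eq. (20), Theorems 4.3 and 4.7]. In the constant environment $-$, the rate $\gamma=-\lim t^{-1}\log\mathsf P(T>t)$ lies in $(0,\infty)$. In the constant environment $+$, we have $\theta_+=\mathsf P(T=\infty)>0$ and, for some $v\in(0,1]$,
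$$\begin{gathered}\mathsf P(t<T<\infty)\le Ce^{-ct},\qquad \mathsf P(\xi^A\text{ dies})\le Ce^{-c|A|},\\ \mathsf P\big(T=\infty,\ x\in\xi^{\mathbb Z^d}_{0,t}\setminus\xi^0_{0,t}\big)\le Ce^{-ct}\quad\text{for }|x|\le vt.\end{gathered}\tag{1}$$

### 1.2 Avalanches at and above the transition

Let $w^*=1-e^{-\gamma/d}$ and $\Theta=\mathbb P_+(T=\infty)$.

**Theorem.** *There are $\eta,\bar w>0$, depending on $d$ and $p_\pm$, with the following property. For each $w_-\in(0,\bar w)$ there is $w_c\in(w^*,w^*+\eta)$ such that $\Theta>0$ if and only if $w_+\ge w_c$. Moreover:*

*(i) At $w_+=w_c$, for large $t$ and $s$,*
$$\mathbb P_+(t<T\le2t)\asymp\frac1{\log^2t},\qquad \mathbb P_+(t<T<\infty)\asymp\frac1{\log t},\qquad \mathbb P_+(s<S<\infty)\asymp\frac1{\log s}.$$

*(ii) At $w_+=w_c$, start with all sites active and a stationary environment. The mean density satisfies $\bar\rho(t)-\bar\rho(\infty)\asymp1/\log t$, with $\bar\rho(\infty)>0$. On a torus of side $R$, the mean lifetime is $\asymp R\log^2R$.*

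*(iii) There is a continuous, strictly increasing function $\alpha$ of $w_+\in[w_c,w^*+\eta)$, with $\alpha(w_c)=0$, such that*
$$\mathbb P_+(t<T<\infty)=t^{-\alpha+o(1)},\qquad \mathbb P_+(s<S<\infty)=s^{-\alpha/(d+1)+o(1)},$$
*and $\mathbb E_+[S\mid t<T\le2t]=t^{d+1+o(1)}$.*

*(iv) As $w_-\to0$, we have $w_c\to w^*$ and $\Theta(w_c)\to\theta_+$.*

Read from these tails, the usual avalanche exponents are $\tau_T=1+\alpha$ and $\tau=1+\alpha/(d+1)$. Above $w_c$ they obey the crackling-noise relation $(\tau_T-1)/(\tau-1)=d+1$. At $w_c$ both reach the Zipf value $1$.

## 2 General formalism

Unless stated otherwise, constants are uniform for small $w_-\ge0$ and for $w_+\in[w^*/2,(1+w^*)/2]$. We always write $L=2^n$.

### 2.1 Survival, population and density

At fixed environment, define
$$Y_M(a,b)=\mathsf P(\xi^{B_M}_{a,b}\ne\emptyset),\quad \theta_{a,b}=Y_0(a,b),\quad Z_{a,b}=\mathsf E|\xi^0_{a,b}|,\quad \rho_{a,b}=\mathsf P(0\in\xi^{\mathbb Z^d}_{a,b}).$$
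Splitting paths at a time $s\in[a,b]$ gives
$$\begin{gathered}Y_M(a,b)\ge Y_M(a,s)\theta_{s,b},\qquad Z_{a,b}\le Z_{a,s}Z_{s,b},\\ \rho_{a,s}\rho_{s,b}\le\rho_{a,b}\le\min(\rho_{s,b},\rho_{a,s}Z_{s,b}).\end{gathered}\tag{2}$$
In particular $\theta_{a,b+1}\ge p_-\theta_{a,b}$. Reversing paths gives
$$\rho_{b-h,b}=p_{\omega_b}\theta^*_{0,h-1}\asymp\theta^*_{0,h},\tag{3}$$
where $\theta^*$ refers to the environment $\omega^*_t=\omega_{b-t}$. Notice that the stationary environment is reversible.

We control spatial fluctuations through
$$K_M(a,b)=\sum_{|x|\le2(M+b-a)}\rho_{a\vee(b-\lfloor|x|/2\rfloor),\,b}\ \ge1 .$$
It satisfies
$$|B_M|\rho_{a,b}\le\mathsf E|\xi^{B_M}_{a,b}|\le K_M(a,b)\,Y_M(a,b).\tag{4}$$
Indeed, the middle term is the mean size of $B_M-\hat\xi$, where $\hat\xi$ is the set of points at time $a$ connected to $(0,b)$. This gives the first bound. For the second, the backward cones of two points at distance $r$ are disjoint during $\lfloor r/2\rfloor$ steps. Hence $\mathsf E|\xi|^2\le K_M\mathsf E|\xi|$, and we apply Cauchy–Schwarz.

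The summand of $K_M$ is nonincreasing in $|x|$. Therefore, for $\mu\ge1$,
$$\begin{aligned}K_0(b-t,b)&\le K_M(a,b)&&\text{if }t\le M+b-a,\\ K_{M'}(a',b)&\le C\mu^dK_M(a,b)&&\text{if }a'\le a,\ \ M'+b-a'\le\mu(M+b-a+1).\end{aligned}\tag{5}$$
For $a\le s\le b$ we also have
$$K_M(a,b)\le CK_0(s,b)+CK_M(a,s)Z_{s,b}\le CK_M(a,s)K_0(s,b).\tag{6}$$
The terms with $|x|\le4(b-s)$ give the first summand. In the others we use $\rho_{\cdot,b}\le\rho_{\cdot,s}Z_{s,b}$ and replace $|x|$ by $|x|-2(b-s)\ge|x|/2$.

Now consider $k$ consecutive adverse steps. By Eq. (2) and $\theta\le Z\le(2k+1)^d\theta$, we have $\theta\le e^{-\gamma k}\le Z$. Thus $K_0$ is bounded, and Eqs. (3)–(4) give
$$\theta\asymp Z\asymp\rho\asymp e^{-\gamma k}.\tag{7}$$

### 2.2 Bottlenecks and chains

Let $b^-$ be the last time in $(a,b]$ at which $\omega=+$, or $a$ if there is none. Set
$$H_M(a,b)=K_M(a,b^-)\,e^{-\gamma(b-b^-)}.$$
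Eqs. (2), (4), (6) and (7) give $K_M\asymp1+H_M$ and $\mathsf E|\xi^{B_M}_{a,b}|\le CH_M(a,b)$.

Fix a small constant $h_0$. The *bottleneck time* $\zeta_M(a)$ is the first $b$ with $H_M(a,b)\le h_0$. When finite, it is an adverse time. We write $\zeta=\zeta_0(0)$.

The *chain* started at $s_0$ is the sequence $s_{k+1}=\zeta_0(s_k)$, and its successive intervals are *words*. A word is *pure* if it is entirely adverse. Pure words have length $\ell_0=\lceil\gamma^{-1}\log(1/h_0)\rceil$, and all other words are longer.

**Lemma 1.** *(a) If $K_M(a,b)\le A$, then $C\log(2A)$ further adverse steps bring $H_M$ below $h_0$ and the mean population below $1/2$. When $\omega_b=-$, this* extension *has conditional probability at least $c(A)$.*

*(b) Along a chain with $s_0\ge a$, we have $K_M(a,s_k)\le CK_M(a,s_0)$. Each finite word has $Z\le1/2$, and $\theta_{s_0,s_k}\asymp Z_{s_0,s_k}$ uniformly in $k$.*

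*Proof.* Each adverse step multiplies $H_M$ by $e^{-\gamma}$, which proves (a). This observation for pure words, and Eq. (6) for the others, give
$$H_M(a,s_{k+1})\le Ch_0\,\big(1+H_M(a,s_k)\big).$$
We take $Ch_0\le1/2$ and iterate. Finally, each word has $Z\le Ch_0$, and Eq. (4) gives $Z_{s_0,s_k}\le C\theta_{s_0,s_k}$. ∎

Crucially, the constant in (b) does not grow with the number of words. This is what will allow us to work exactly at the critical point.

By Lemma 1 and Eq. (5), we can fix $C_1$ such that $K_L(a,b)\le C_1$ in both of the following cases:

- $H_L(a,b)\le h_0$;
- $a+L\le b\le a+20L$, and $b$ belongs to a chain started at or before $b-L$.

We then define
$$f_n=\max_\pm\mathbb P_\pm\big(\omega_b=-\text{ and }K_L(L,b)\le C_1\text{ for some }b\in(L,21L]\big),\qquad\Phi(n)=\sum_{m\ge n}f_m .$$

### 2.3 A multiscale estimate

The next result says that, when bottlenecks are rare, they control all other obstacles to growth. We need it also for the *truncated* environment, in which jumps to $-$ are forbidden after time $N$. We denote its quantities by a superscript $N$, and maximize them over all truncation times up to $N$. Truncation cannot increase the probability of a history ending in the state $-$, so $f^N_n\le f_n$.

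**Proposition 2.** *There are $\eta_0>0$ and $c_*\in(0,1/4]$ such that the following holds for every large $n_0$ and all $w_-\le\bar w(n_0)$. Assume $\sum_{n\ge n_0}f_n\le\eta_0$, and put*
$$r_n=\eta_02^{-c_*(n-n_0)}+\sum_{j=n_0}^n2^{-c_*(n-j)}f_j,\qquad\Phi^*(n)=\sum_{m\ge n}r_m.$$
*Then, for $n\ge n_0$:*

*(a) $\mathbb P_\pm(t<T\le2t)\le Cr_n$ for $10L\le t\le20L$.*

*(b) $\mathbb P_\pm(\zeta=\infty)\ge1/2$, $\ \mathbb E_\pm\theta_{0,\zeta}^{-2}\le C$, and*
$$\mathbb E_\pm\big[\theta_{0,\zeta}^{-2}\min(1,\zeta/L);\ \zeta<\infty\big]\le C\Phi^*(n).$$

*(c) For large $t$, $\ \mathbb P_+\big(\sum_{t\le u\le3t/2}|\xi^0_{0,u}|\ge ct^{d+1}\big)\ge c$. In particular, $\Theta>0$.*

*(d) In a stationary environment, a fully active torus of side between $100L$ and $200L$ dies before time $kL$ with probability at most $Ckr_n$, for $k\ge1$.*

*Part (b) also holds for truncated environments, with $f^N_n$ in place of $f_n$ and the same constants.*

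The proof is in Appendix A. We now show how it determines the critical behavior.

## 3 A criterion for extinction

Call a stopping time $\chi$ of the environment *admissible* if $\omega_\chi=-$ and $Z_{0,\chi}\le1$ whenever $\chi<\infty$. Let $\kappa$ be the largest $\nu\ge0$ such that
$$\mathbb E_-[Z_{0,\chi}^{-\nu};\chi<\infty]\le1\quad\text{for all admissible }\chi.\tag{8}$$
A violation of Eq. (8) already occurs with a finite horizon. Hence $\kappa$ is upper semicontinuous in $(w_-,w_+)$. Eq. (8) extends to randomized stopping times, because finite-horizon stopping problems have nonrandomized optimizers.

Define $\kappa_0$ by $1-w_+=e^{-\gamma\kappa_0}$. Stopping inside the first adverse period shows that $\kappa\le\kappa_0$, with equality when $w_-=0$.

Let $\Pi(t)$ be the probability that $B_{2t}$ dies within time $t/2$, minimized over $\omega_0$.

**Lemma 3.** *Let $\nu>\kappa$. With constants depending on $\nu$ and $w_\pm$, for small $x$,*
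$$\mathbb P_-\big(Z_{0,b}\le x\text{ for some }b\le C\log(1/x)\big)\ge cx^\nu.\tag{9}$$
*If $w_->0$, then $\Pi(t)\ge c\min(1,t^{1-\nu d}/\log t)$. In particular, $\kappa<1/d$ implies $\Theta=0$.*

*Proof.* Take a finite-horizon $\chi$ that violates Eq. (8). There is $\nu'\in[0,\nu)$ for which the expectation equals $1$. Tilt the law of the stopped history by $Z^{-\nu'}$ and concatenate independent copies. The increments $-\log Z$ are bounded and nonnegative, with positive mean. With tilted probability at least $1/2$, their sum passes $\log(1/x)$ within $C\log(1/x)$ steps. The overshoot is bounded, so undoing the tilt and using Eq. (2) gives Eq. (9).

A time $t/2$ allows $ct/\log t$ successive trials of this event with $x=1/(2|B_{2t}|\cdot2^d)$. After one success the mean population is at most $1/2$, which proves the bound on $\Pi$. If $\kappa<\nu<1/d$, then $\Pi(t)\ge c$. An avalanche then dies in each dyadic time interval with conditional probability at least $c$. ∎

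Conversely, Eq. (8) forces bottlenecks to be rare.

**Lemma 4.** *If $\kappa\ge1/d$, then $\Phi(n)\le C(w_+-w^*)+Ce^{-cL}$ for large $n$ and small $w_+-w^*$. If also $w_->0$, then $w_+>w^*$.*

*Proof.* Start from $-$, wait for the first time in state $+$, and stop at the end of the word started there. This rule is admissible when $h_0$ is small. Summing over the length $k$ of the initial adverse period, Eqs. (7)–(8) give
$$1\ge c\,\mathbb P_+(\zeta<\infty)\sum_{k\ge0}\Big(\frac{1-w_+}{1-w^*}\Big)^k.$$
This proves the second claim, and shows that $\mathbb P_+(\zeta<\infty)\le C(w_+-w^*)\le1/2$.

Given $\zeta>L$, the event defining $f_n$, shifted by $L$, has probability at least $f_n-e^{-cL}$ by mixing. On this event $K_0(0,b)\le C$ by Eq. (5), and an extension forces $\zeta\le32L$. Thus
$$\mathbb P_+(L<\zeta\le32L)\ge c\,(f_n-e^{-cL}).\tag{10}$$
We sum over the scales. ∎

We now fix $n_0$ large and $\eta$ small, and work in the region
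$$\mathcal R=\{0\le w_-<\bar w,\ |w_+-w^*|<\eta\}.$$
We choose them so that $d\kappa_0-1<c_*$ in $\mathcal R$, and so that $\kappa\ge1/d$ implies $\Phi(n_0)\le\eta_0/2$. Proposition 2 then applies whenever $\kappa\ge1/d$. Hence, in $\mathcal R$ and for $w_->0$,
$$\Theta>0\iff\kappa\ge1/d.\tag{11}$$

## 4 The phase diagram

We next show that $\kappa$ equals $1/d$ exactly at the transition. For the chain started at $0$, let
$$W_k(\nu)=\mathbb E_-[\theta_{0,s_k}^{-\nu};s_k<\infty].$$
Eq. (2) gives $W_{k+l}\le W_kW_l$. Whenever Proposition 2(b) holds, decomposing at the last finite chain time gives
$$\mathbb E_\pm\theta_{0,\infty}^{-\nu}\le C\sum_{k\ge0}W_k(\nu),\qquad\nu\le2.\tag{12}$$

**Lemma 5.** *In $\mathcal R$, if $\kappa\ge1/d$, then $W_k(\nu)\le C2^{-k(\kappa-\nu)}$ for $\nu\le\kappa$, and $W_k(\kappa)\ge1$ for all $k$.*

*Proof.* The upper bound follows from Eq. (8) with $\chi=s_k$ and from Lemma 1(b).

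Suppose that $W_k(\kappa)<1$. Since $\kappa<2$ and $W_k(2)<\infty$, we have $W_k(\nu)<1$ for some $\nu\in(\kappa,2)$. Eq. (12) then gives $\mathbb E_-\theta_{0,\infty}^{-\nu}<\infty$. This contradicts Eq. (9) with an exponent in $(\kappa,\nu)$, because $\theta_{0,\infty}\le Z_{0,b}$. ∎

Moments of $\theta$ control $f_n$ in return:
$$f^N_n\le CL\,\mathbb P^{N-1}_-(\theta_{0,\infty}\le CL^{-d})+Ce^{-cL}.\tag{13}$$
Indeed, at a time $b$ counted by $f_n$ we have $\rho_{b-L/2,b}\le CL^{-d}$. If $L/2\le N-1$, we remove the truncation, pass to the stationary law by mixing, and use Eq. (3). Otherwise, $\omega_b=-$ requires an adverse period of length about $L/2$ after time $N$. Summing over $b$ gives Eq. (13). It also holds for $N=\infty$, and its first term is absent for $N=0$.

**Lemma 6.** *If $\kappa>\nu>1/d$ at a point of $\mathcal R$, then $\kappa\ge\nu$ in a neighborhood of that point.*

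*Proof.* By Lemma 5, we can choose $k$ with $W_k(\nu)\le1/4$ at the given point. For nearby parameters, we prove by induction on $N$ that $\mathbb E^N_-\theta_{0,\infty}^{-\nu}\le B$, where $B$ depends only on $k$.

The bound at $N-1$ and Eq. (13) give $f^N_n\le CB2^{-(\nu d-1)n}$. Each $f_n$ is continuous in the parameters, and $f^N_n\le f_n$. Hence $\sum_{n\ge n_0}f^N_n\le\eta_0$ in a neighborhood that does not depend on $N$, and Proposition 2(b) applies at level $N$.

By that result, chains with a word longer than $2^m$ contribute at most $C(k,B)2^{-cm}$ to $W^N_k(\nu)$. We fix $m$ so that this is below $1/6$. The other chains contribute at most their untruncated weight, which is below $1/3$ by continuity. Thus $W^N_k(\nu)\le1/2$. Eq. (12) now bounds the moment by a constant depending only on $k$, which we take as $B$.

Letting $N\to\infty$ gives $\mathbb E_-\theta_{0,\infty}^{-\nu}\le B$. Eq. (9) then forces $\kappa\ge\nu$. ∎

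**Lemma 7.** *In $\mathcal R$, at fixed $w_-$, if $\kappa(w_+)\ge1/d$ and $w'_+<w_+$, then $\kappa(w'_+)<\kappa(w_+)$.*

*Proof.* Let $U_t$ be independent uniform variables. Set $\omega'_t=+$ if and only if $\omega_t=+$ and either $\omega'_{t-1}=+$ or
$$U_t\le w'_+/\mathbb P(\omega_t=+\mid\omega_{t-1}).$$
Then $\omega'\le\omega$, and $\omega'$ is the environment with parameter $w'_+$.

Let $D_j$ be the event that $U_t>w'_+/w_+$ at the $m$ times following $s_{jm}$, where the chain is that of $\omega$. Given $\omega$, these events are independent, with a common probability $\pi>0$. On $D_j$, the environment $\omega'$ stays adverse during those $m$ steps.

Stop at $s_{jm}+m$ for the first $j$ such that $D_j$ occurs. With $\kappa=\kappa(w_+)$, Lemmas 1 and 5 bound the expectation in Eq. (8) for $\omega'$ from below by
$$ce^{\gamma m\kappa}\sum_{j\ge1}\pi(1-\pi)^{j-1}W_{jm}(\kappa)\ge ce^{\gamma m\kappa}.$$
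For large $m$ the rule is admissible, and this exceeds $1$. ∎

We can now locate the transition. Fix $w_+\in(w^*,w^*+\eta)$. At $w_-=0$ we have $\kappa=\kappa_0>1/d$, so Lemma 6 gives survival for all small $w_-$. On the other hand, there is extinction for $w_+\le w^*$. The coupling of Lemma 7 shows that survival is monotone in $w_+$. After reducing $\bar w$, there is therefore a threshold $w_c\in(w^*,w^*+\eta)$, and $w_c\to w^*$ as $w_-\to0$.

Upper semicontinuity gives $\kappa(w_c)\ge1/d$, and Lemma 6 excludes strict inequality. Thus
$$\kappa(w_c)=1/d,\qquad\Theta(w_c)>0.$$
By semicontinuity and Lemmas 6–7, $\alpha=d\kappa-1$ is continuous and strictly increasing on $[w_c,w^*+\eta)$.

Proposition 2(a) gives $\Theta\ge\mathbb P_+(T>10L)-C\Phi^*(n)$. At $w_c$, we let first $w_-\to0$ and then $n\to\infty$, and use Lemma 4. Since $\Theta\le\theta_+$, this proves part (iv).

For part (iii), Proposition 2(c) and the Markov property give
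$$\mathbb P_+(t<T\le2t,\ S\ge ct^{d+1})\ge c\,\Pi(t).\tag{14}$$
By Lemma 3, this is at least $t^{-\alpha+o(1)}$. Conversely, Lemma 5 and Eqs. (12)–(13) give $f_n\le2^{-\alpha n+o(n)}$. The same holds for $r_n$, because $\alpha<c_*$. Proposition 2(a) and the bound $S\le CT^{d+1}$ now give all the claims of part (iii).

## 5 Avalanches at criticality

In this Section $w_+=w_c$, so that $\kappa=1/d$. Constants may depend on $w_\pm$, and $n$ is large.

### 5.1 Counting bottlenecks

In the stationary environment, let $\mathcal N_n(A)$ be the set of adverse times $b$ with $K_0(b-L,b)\le A$. For every fixed $A\ge C_1$, we claim that
$$f_n\asymp L\,\mathbb P(0\in\mathcal N_n(A)).\tag{15}$$
The upper bound on $f_n$ is a union bound.

For the lower bound, suppose that $\mathcal N_n(A)$ meets $(2L,3L]$. An extension then produces the event defining $f_n$, so this has probability at most $Cf_n$. Start a chain at the first such time. At any later time of $\mathcal N_n(A)$ in the window, the current word has $K_0\le A$ by Eq. (5). An extension then produces a chain time within a bounded delay. The chain has a bounded mean number of words, by Proposition 2(b). Hence the conditional mean number of times of $\mathcal N_n(A)$ in the window is bounded, which proves Eq. (15).

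Let $J(t)=\sum_{h\le t}(h+1)^{d-1}\theta_{0,h}$. By Eq. (3), for every large fixed $A$,
$$f_n\asymp L\,\mathbb P_-(J(L)\le A).$$
Since $J(t)\le J(2t)\le CJ(t)$, it follows that $f_{n+1}\asymp f_n$.

Let $t_n$ be the first time with $\theta_{0,t}\le L^{-d}$. The event $J(t_n)\le A$ implies $t_n\le CL$ and $J(L)\le A+C$. Conversely, it is implied by $J(C'L)\le A$ for a large $C'=C'(A)$. Therefore
$$f_n\asymp L\,\mathbb P_-(J(t_n)\le A).\tag{16}$$

### 5.2 The flow along the critical line

**Proposition 8.** *At the critical point, $f_n\asymp\Phi(n)^2\asymp n^{-2}$.*

*Proof.* We first show that $\Phi(n)^2\le Cf_n$. Take $n\le m\le n'$ and $t=C2^{n'}$. The event $J(t_m)\le A$ implies both $J(t_n)\le A$ and, by Eq. (2),
$$\theta_{t_n,t_n+t}\le 2^{-(m-n)d}/p_-.$$
We apply the Markov property at $t_n$ and sum Eq. (16) over $m$:
$$\sum_{m=n}^{n'}f_m\le Cf_n\max_\pm\mathbb E_\pm\theta_{0,t}^{-1/d}.\tag{17}$$

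Let $W^{\le t}_k$ be the part of $W_k(1/d)$ coming from chains whose words all have length at most $t$. As in Eq. (12), the moment in Eq. (17) is at most $C\sum_kW^{\le t}_k$. Now apply Eq. (8) at the end of the first word longer than $t$. Together with Lemma 1(b), this gives
$$\mathbb P_-(t<\zeta<\infty)\sum_kW^{\le t}_k\le C.$$

The argument for Eq. (10) gives $\mathbb P_-(L<\zeta\le32L)\ge cf_n$. No mixing error is needed here, since either state can be reached in one step. Thus $\mathbb P_-(t<\zeta<\infty)\ge c\Phi(n')$, and
$$\big(\Phi(n)-\Phi(n'+1)\big)\,\Phi(n')\le Cf_n.$$
Choosing the largest $n'$ with $\Phi(n')\ge\Phi(n)/2$ yields $\Phi(n)^2\le Cf_n$.

We turn to the opposite bound. If $s_k>L$, then $\sum_{i\le k}\min(1,(s_i-s_{i-1})/L)\ge1$. By Lemma 5 and Proposition 2(b), such chains contribute at most $Ck\Phi^*(n)$ to $W_k(1/d)\ge1$. Hence
$$\mathbb E_-[\theta_{0,s_k}^{-1/d};s_k\le L]\ge1/2\quad\text{for all }k\le c/\Phi^*(n).$$

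Let $Z_*$ be the value of $Z_{0,s_k}$ at the last chain time not exceeding $L$. Each word at least halves $Z$. Summing over $k$ therefore gives
$$\frac c{\Phi^*(n)}\le\mathbb E_-Z_*^{-1/d}\le C\sum_{j\ge0}2^j\,\mathbb P_-(Z_*\le2^{-jd}).\tag{18}$$

Take the first time $b$ in the event defining $f_n$, and start a chain there. Suppose that it reaches a time $s\le b+L$ with $Z_{b,s}\le2^{-jd}$. Eqs. (5)–(6) give
$$K_0(s-2^jL,s)\le C+C2^{jd}Z_{b,s}\le A$$
for a fixed $A$. So $\mathcal N_{n+j}(A)$ has density at least $cL^{-1}f_n\mathbb P_-(Z_*\le2^{-jd})$. By Eq. (15),
$$f_{n+j}\ge c\,2^jf_n\,\mathbb P_-(Z_*\le2^{-jd}).$$
Summing over $j$ and using Eq. (18), we obtain $f_n\le C\Phi(n)\Phi^*(n)$.

Since $\Phi^*(n)\to0$, this shows that $\Phi(n+1)/\Phi(n)\to1$. The definition of $r_n$ then gives $\Phi^*\le C\Phi$, and hence $f_n\asymp\Phi(n)^2$. Equivalently, $1/\Phi(n+1)-1/\Phi(n)\asymp1$, so that $\Phi(n)\asymp1/n$. ∎

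### 5.3 Durations, sizes and lifetimes

Proposition 8 gives $r_n\le Cn^{-2}$. Proposition 2(a) and $S\le CT^{d+1}$ then give the upper bounds in part (i).

For $t/200<L\le t/100$, the event defining $f_n$, followed by an extension, brings the mean population of $B_{2t}$ below $1/2$. Thus $\Pi(t)\ge cf_n\ge c/\log^2t$. Summing Eq. (14) over dyadic $t$ gives the lower bounds.

Let $\pi_\pm$ be the stationary probabilities of the environment. Eq. (3) gives
$$\bar\rho(t)=\sum_\pm\pi_\pm p_\pm\,\mathbb P_\pm(T>t-1),$$
and the claim on the density follows.

Finally, consider a torus with $100L\le R\le200L$. By Proposition 2(d), it survives for a time $cLn^2$ with probability at least $1/2$. Conversely, each window of length $23L$ contains, with conditional probability at least $cf_n$, an adverse time with $\rho_{b-L,b}\le CL^{-d}$. The relevant cones embed in the torus. By Eqs. (2) and (7), a bounded extension then kills the whole torus with probability at least $1/2$. The mean lifetime is thus at most $CL/f_n$. This proves part (ii) and completes the proof of the Theorem.

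## Conclusions and perspectives

We have seen that a rarely adverse environment replaces the usual signatures of criticality with different ones. Power-law avalanches obeying the crackling-noise relation occupy an interval of the active phase, so they do not locate the transition. The critical point is instead marked by Zipf tails with a logarithmic correction, and the process survives there.

Exponents that vary along a crackling-noise line have been reported in cortical data [4], although with a slope near $1.28$ rather than $d+1$. The present model exhibits the mechanism and is not a fit to those data.

Several questions remain open. Our proof is written in discrete time and requires rare switching, so it says nothing about weak disorder. It also leaves open the off-critical exponents $1/2$ predicted in [7], which seem to require a sharp constant in Proposition 8.

## Appendix A: Proof of the multiscale estimate

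We work with a finite truncation time $N$. The untruncated statements follow by letting $N\to\infty$. All probabilities and moments are maximized over the initial state and over truncation times up to $N$. By the Markov property, they also bound later translates of the same events, conditionally on the past.

Constants are chosen in the order $c_0,\Gamma_0,\sigma,\beta_0,\sigma',\eta_0,n_0,\bar w$. The ratios $\sigma<\sigma'$ are large powers of $2$, and dependence on them is shown explicitly.

### A.1 Regular points

Put $\ell=2^{n_0}$, $v'=v/200$ and $\lambda=v'/100$. For $L\ge\ell$, call $(x,t)$ *$L$-regular* if the following hold with $I=[t-4L,t+4L]$.

- **(E)** Some path over $I$, called an *anchor*, stays within $\lambda L$ of $x$.
- **(U)** Let $P,P'$ be paths over $[s,s+L]\subset I$, with $P(s)$ and $P'(s+L)$ within $2\lambda L+v\ell/4$ of $x$. Then some path joins these two points. We say that we can *switch* from $P$ to $P'$.

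For $L=\ell$ we also require $\omega=+$ on $I$. Let $q_n$ be the probability that $B_L\times[5L,6L]$ contains a point that is not $L$-regular. Define
$$q^+_n=\sum_{j=n_0}^n2^{(j-n)/2}q_j,\qquad e_n=\mathbb E[Y^{-2};Y<c_0],\quad Y=Y_L\big(L,\zeta_L(L)\wedge21L\big).$$

Among regular points, any path of length $L$ can switch to an anchor and then continue vertically from anchor to anchor. Hence, for $a\ge5L$ and $6L\le t\le\mu L$,
$$\mathbb E[1-Y_L(a,a+20L)]\le Cq_n,\qquad\mathbb P(t<T\le2t)\le C(\mu)q_n.\tag{19}$$
The same argument bounds the probability in Proposition 2(d) by $Ckq_n$.

We now check that $q_n$ and $e_n$ can be made arbitrarily small for $\ell\le L\le2^{10}\sigma'\ell$, by taking $n_0$ large and then $w_-$ small.

For $q_n$, the environment is $+$ on the relevant window with high probability, and Eq. (1) gives (U). For (E), let $h=\lfloor\sqrt L\rfloor$. By Eq. (1) and its time reversal, at each multiple of $h$ the ball of radius $vh/2$ contains $c\sqrt h$ points with backward paths of length $h$. One of them also has a forward path of length $h$. Eq. (1) joins consecutive such points. All errors are stretched-exponentially small, so union bounds apply.

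For $e_n$, suppose that no jump to $-$ occurs before $21L$. Up to the bottleneck or the end of the initial adverse period, Eqs. (4) and (7) give $Y_L\ge cH_L/(1+H_L)\ge c$. The rest of the window costs at most a factor $\theta_+$, so $Y\ge c_0$ if $c_0$ is small. Thus $e_n\le21Lw_-p_-^{-40L}$.

### A.2 Ballistic spreading

Let $\rho_+=p_+\theta_+$. The next lemma shows that speed and density do not degrade with the scale.

**Lemma A1.** *Suppose that $n\ge n_0+10$ and that $\sum_{j\le n}q_j$ is below a small constant.*

*(a) Let $t\ge5L$. Outside an event of probability $Cq^+_n$, we can switch between any paths over $[t,t+L]$ with $P(t)\in B_L$ and $|P(t)-P'(t+L)|\le v'L$.*

*(b) Let $5L\le a'\le a\le a'+\mu L$. Outside a set of environments of probability $C(\mu)q^+_n$, the average of $\rho_{a',u}$ over $u\in(a,a+L]$ is at least $\rho_+/2$.*

*Proof.* For each scale $2^j\in[\ell,L/8]$, tile space-time with cubes of side $2^j$. A cube is *defective* if it contains a point that is not $2^j$-regular. A point is *clean* if it lies in no defective cube.

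At a clean point $(y,u)$, choose anchors $P_j$ at all these scales. We can climb from $P_j$ to $P_{j+1}$ in $[u+2^j,u+2^{j+1}]$. Likewise, we can descend from $P_{j+1}$ to $P_j$ in $[u-2^{j+1},u-2^j]$.

Now take a second clean point $(y',u')$ with $|y-y'|\le v\ell/4$ and $3\cdot2^j\le u'-u<6\cdot2^j$. We can climb to scale $2^j$, switch anchors, and descend. This joins the lowest anchors of the two points.

For (a), take $x,x'$ on a grid of mesh $\lambda L/8$, near $P(t)$ and $P'(t+L)$. There are boundedly many such pairs. Start a walker at $x$, and update it every $4\ell$ time units during $[t+L/4,t+3L/4]$. At a clean point it moves towards $x'$ by up to $v\ell/4$. Otherwise it waits.

Suppose that at most a fraction $\varepsilon=\rho_+/10$ of the updates are not clean. Then the walker reaches $x'$, and its successive clean points are joined as above. The top anchors of the first and last clean points cover $[t,t+L/8]$ and $[t+7L/8,t+L]$. In these intervals we switch from $P$ and to $P'$.

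It remains to bound the fraction of unclean updates. A cube of side $2^i$ starting at time $s'$ is determined by time $s'+5\cdot2^i$. Consider a defective cube met by the walker, with side $2^j$ and starting time $s$. Call it *fresh* if the walker meets no larger defective cube with $s'\le s\le s'+10\cdot2^i$. Every defective cube that is met starts within $20\cdot2^i$ after a fresh one of some side $2^i$, at least as large. So it suffices to bound the total length of the time slabs containing fresh cubes.

For the slab $[s,s+2^j)$, run an auxiliary walker that ignores all defects not determined by time $s-5\cdot2^j$. If the slab contains a fresh cube of side $2^j$, the two walkers agree up to time $s-10\cdot2^j$. Indeed, a first disagreement would exhibit a larger cube contradicting freshness.

The fresh cube therefore lies within $C2^j$ of a point known at time $s-5\cdot2^j$. The indicator that some cube there is defective has conditional mean at most $Cq_j$. After centering, these indicators are uncorrelated for slabs at least ten apart. The unclean fraction is thus at most
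$$C\sum_jq_j+\sum_jR_j,\qquad\text{with }\ \mathbb ER_j^2\le C2^{j-n}q_j.$$
Cauchy–Schwarz gives $\mathbb E(\sum_jR_j)^2\le Cq^+_n$, and Chebyshev's inequality proves (a).

For (b), apply the same estimate to the line $x=0$. Let $G$ be the event that at most a fraction $\varepsilon$ of its points in $(a,a+L]$ are unclean, and that all its points in $[a',a+L]$ are $L/8$-regular. Then $\mathbb P(G^c)\le C(\mu)q^+_n$.

On $G$, a clean point with a backward path of length $\ell$ is connected to time $a'$. Such a path has probability at least $\rho_+$, unless an adverse step makes the point surely unclean. The average density is therefore at least $\rho_+-2\varepsilon-3\mathsf P(G^c)$. We conclude with Markov's inequality for $\mathsf P(G^c)$. ∎

### A.3 Renormalization of regularity

In a given spatial box, call an index $i$ *good* if all points at time $iL$ are $L$-regular and the switching of Lemma A1(a) holds throughout the box in $[iL,(i+1)L]$. A *through point* at time $iL$ is a point on a path over $[(i-1)L,(i+1)L]$.

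Across good indices we can *steer*: two through points are joined if their distance is at most $v'/2$ times their time difference. To see this, follow anchors along the straight line between them.

Let $\Lambda=\sigma'L=2^{n'}$. Consider the box $B_{3\Lambda}$ and the times $[\Lambda-30L,10\Lambda+30L]$. Two bad indices at distance at least ten occur with probability at most $C(\sigma')(q^+_n)^2$. Otherwise, all bad indices lie well inside one grid interval $\hat I$ of length $20L$.

Suppose also that every ball of radius $\lambda v'\Lambda/4$ in the box contains the start of a path crossing $\hat I$. We claim that all points of $B_\Lambda\times[5\Lambda,6\Lambda]$ are then $\Lambda$-regular.

For (E), take a nearby crossing path and extend it vertically in both directions by steering.

For (U), follow $P$ to its first through point. If $\hat I$ meets $[s,s+2\lambda\Lambda]$, follow it instead until just after $\hat I$. Treat $P'$ symmetrically. This gives two through points within distance $12\lambda\Lambda$.

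If $\hat I$ is not between them, we steer directly. Otherwise it is at least $\lambda\Lambda$ in time from each. We choose a crossing near the point that is closer in time, and steer on both sides. The longer side lasts at least $\Lambda/3$, which suffices because $13\lambda\le v'/6$. This proves the claim.

Each ball contains $m\ge c\sigma'^d$ translates of $B_L$ that evolve independently during $\hat I$. With $Y$ the probability that one of them crosses, we have
$$(1-Y)^m\le\mathbf 1\{\text{bottleneck in }\hat I\}+\frac{\mathbf 1\{\text{no bottleneck},\,Y<c_0\}}{m^2Y^2}+(1-c_0)^{m-1}(1-Y).$$
We sum over a bounded cover by balls and over the $C\sigma'$ positions of $\hat I$. By Eq. (19),
$$q_{n'}\le C(\sigma')\big[(q^+_n)^2+f_n\big]+\frac C{\sigma'}(q_n+e_n).\tag{20}$$

### A.4 Losses before a bottleneck

Let $g(t)=\min(1,t/2^m)$ for some $m\ge0$. This function is subadditive. Define
$$\Gamma=\mathbb E\theta_{0,\zeta}^{-2},\qquad\beta_g=\mathbb E[\theta_{0,\zeta}^{-2}g(\zeta);\ \ell_0<\zeta<\infty],$$
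and write $\beta$ when $m=0$.

We prove by induction on $N$ that $\Gamma\le\Gamma_0$ and $\beta\le\beta_0$. This is clear for $N=0$. The induction hypothesis applies to every chain started at a positive time. Each word of such a chain is infinite with probability at least $1-(1-w_+)^{\ell_0}-\beta_0\ge1/2$.

For such a chain, define
$$F_A=\sum_{k\ge1}\mathbf 1\{s_{k-1}<\infty,\text{ no $r$ consecutive pure words among the first }k-1\}\prod_{i\le k}\theta_{s_{i-1},s_i}^{-2}.$$
By Lemma 1, we can choose $r=r(A)$ so that, if $K_M(a',s_1)\le A$, a run of $r$ pure words forces the bottleneck of $B_M$. Hence, if $s_1=\infty$ or $K_M(a',s_1)\le A$,
$$Y_M(a',\zeta_M(a'))^{-2}\le Y_M(a',s_0)^{-2}F_A.\tag{21}$$

Runs of fewer than $r$ pure words have total weight at most $C(A)$. They are separated by words of weight at most $\beta_0$. For $A\le C\sigma^d$ and $\beta_0$ small, a geometric series gives
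$$\mathbb EF_A\le C(A),\qquad\mathbb E[F_A;\text{ first word not pure}]\le\Gamma_0+1.\tag{22}$$

**Lemma A2.** *Let $a'\le a$, $a\ge L$ and $M+a-a'\le30\sigma L$. Let $E$ be an environment event determined by time $a+3L$, on which $\mathsf E|\xi^{B_M}_{a',u}|\ge c_0(\sigma L)^d$ for some $u\in[a,a+L]$. Then*
$$\mathbb E[Y_M(a',\zeta_M(a'))^{-2};E]\le C(\sigma)\big(\mathbb P(E)+f_n\big)+C\sigma^{-2d}e_n.$$
*If $a'=M=0$, inserting $g(\zeta)\mathbf 1\{\zeta<\infty\}$ multiplies this bound by at most $C(\sigma)(g(L)+\beta_g)$.*

*Proof.* A set $D\subset B_R$ survives with probability at least $|D|\,Y_R/|B_{2R}|$. Indeed, if a point of $B_R$ survives, then so do at least $|D|$ of the translates $D+x$, $x\in B_{2R}$.

Apply this at time $u$ with $R=31\sigma L$. The ball $B_R$ contains $c\sigma^d$ translates of $B_{2L}$ that evolve independently until $a+5L$. Moreover, $Y_{2L}(u,b)\ge Y_L(a,b)$. Hence, on $E$, for $a\le b\le a+5L$,
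$$Y_M(a',b)^{-2}\le C+C\sigma^{-2d}Y_L(a,b)^{-2}\,\mathbf 1\{Y_L(a,b)<\sigma^{-d}\}.\tag{23}$$
Let $V_b$ be the right side evaluated at $b\wedge\zeta_L(a)$. It is nondecreasing in $b$. We distinguish two cases.

*Case 1: there is an adverse time $s\in(a,a+5L]$ with $K_L(a,s)\le C_1$.* This has probability at most $f_n$. The first such $s$ is a stopping time, and $s\le\zeta_L(a)$. By Eq. (4),
$$K_M(a',s)\le K_L(a,s)+C(\sigma L)^d\rho_{a,s}\le C\big(1+\sigma^dY_L(a,s)\big).$$
We start a chain at $s$. In Eq. (21) we may take $A=C$ when $Y_L(a,s)<\sigma^{-d}$, and $A=C\sigma^d$ otherwise. By Eqs. (22)–(23), this case contributes at most $C(\sigma)f_n+C\sigma^{-2d}e_n$.

*Case 2: there is no such time.* Start a chain at $a+3L$. By the choice of $C_1$, it has no time in $[a+4L,a+5L]$. Let $s$ be its last time before $a+4L$. The next word is not pure. If it is finite, then $K_M\le C\sigma^d$ at its end, by Eq. (5).

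We sum over the values of $s$ and apply Eqs. (21)–(22). The contribution is at most
$$(\Gamma_0+1)\sum_{s<a+4L}\mathbb E[V_s;\ E,\ s\text{ is a chain time}].$$
Each chain time is the final one with conditional probability at least $1/2$. The sum is therefore at most
$$2\,\mathbb E[V_{a+5L};E]\le C\,\mathbb P(E)+C\sigma^{-2d}e_n.$$

For the weighted bound, note that $g(\zeta)\le C\sigma g(L)$ when $\zeta\le a+5L$. If $\zeta$ is later and finite, we impose an extension after $\zeta$, at constant cost. By Eq. (5) and Lemma 1(a), the word containing $\zeta$ then ends at a finite time $s_k$. Moreover,
$$g(\zeta)\le g(s_0)+\sum_{i\le k}g(s_i-s_{i-1}).$$
We insert this in $F_A$. The marked word has weight at most $Cg(\ell_0)+\beta_g$, and the remaining words sum geometrically as before. ∎

We first apply this to $B_{\sigma L}$, started at $a'=\sigma L$. Divide the following time into $20\sigma+1$ windows of length $L$. If the average of $\rho_{a',u}$ is at least $\rho_+/2$ in every window, Eq. (4) gives $Y_{\sigma L}\ge c_0$ throughout.

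Otherwise, consider the first window where this fails. We apply Lemma A2 to the preceding window, or with $u=a=a'$ if there is none. Lemma A1(b) bounds the probability of each failure. For $2^{n''}=\sigma L$ and $\sigma$ large, we get
$$e_{n''}\le C(\sigma)(q^+_n+f_n)+C\sigma^{1-2d}e_n\le C(\sigma)(q^+_n+f_n)+\tfrac14e_n.\tag{24}$$

### A.5 Closing the induction

Choose $c_*\le1/4$ with $\sigma'^{\,c_*}\le2$. Then $r_n\le2r_{n'}$ and $r_n\le2r_{n''}$. We claim that
$$q_n\le A_1r_n,\qquad e_n\le A_2A_1r_n.\tag{25}$$
These bounds imply $q^+_n\le CA_1r_n$.

Eq. (24) preserves the second bound for a large $A_2=A_2(\sigma)$. Eq. (20) preserves the first if we take $\sigma'$ large compared with $A_2$, then $A_1$ large, and then $\eta_0$ small. Since $\sum r_n\le C(\sigma')\eta_0$, the hypothesis of Lemma A1 also holds. Section A.1 provides the initial scales. This proves Eq. (25), and with it parts (a) and (d) of Proposition 2.

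It remains to treat a single seed. For $n\ge n_0+10$, divide $[\sigma L,2\sigma L]$ into windows of length $L$. Let $\vartheta$ be an independent uniform variable on $[\vartheta_0/2,\vartheta_0]$, where $\vartheta_0=p_-^{\ell_0}\theta_+$. Call $[a,a+L]$ *full* if $\theta_{0,a+L}\ge\vartheta$ and the average of $Z_{0,u}$ over the window is at least $c_0(\sigma L)^d$.

A window of length $L$, other than the initial one, is the first that is not full with probability at most $C(\sigma)q^+_n$. There are two possible causes.

First, $\theta$ may cross $\vartheta$ inside the window. This has probability at most $C\,\mathbb P(a<T\le a+L)$, which is bounded by Eq. (19).

Second, the population may be too small. Let $G$ be the event that the indices $5,\dots,2\sigma$ are good in $B_{3\sigma L}$. On $G$, steering joins a surviving path from the origin to any path over $[a-3L,u]$ ending within $v'\sigma L/4$ of the origin. By Harris' inequality,
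$$Z_{0,u}\ge c(\sigma L)^d\big(\theta_{0,u}\,\rho_{a-3L,u}-\mathsf P(G^c)\big).$$
Lemma A1 and Markov's inequality then give the stated bound.

Let $t_0$ be the end of the initial window. We split $\Gamma$ and $\beta_g$ into four cases.

1. *A jump to $-$ occurs by time $t_0$.* Start a chain at $t_0$, and apply Eq. (21) at its last time not exceeding $2t_0$. Up to that time $\theta\ge p_-^{2t_0}$, and later chain times have $K_0\le C$. The contribution to $\Gamma$ is at most $C(t_0)w_-$. As in Lemma A2, the contribution to $\beta_g$ is at most $C(t_0)w_-(g(1)+\beta_g)$.

2. *The first word is pure.* This contributes a constant to $\Gamma$ and nothing to $\beta_g$. Outside cases 1 and 2, the initial window is full by Eq. (1), and $\zeta>t_0$.

3. *Some later window is the first that is not full.* Apply Lemma A2 to the preceding window. By Eq. (25), the contributions are at most $C(\sigma')\sum r_n$ and $C(\sigma')\sum r_n(g(2^n)+\beta_g)$.

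4. *All windows are full.* Then $\theta_{0,\infty}\ge\vartheta_0/2$. By the choice of $C_1$, we have $\mathbb P(4L\le\zeta\le8L)\le f_n$. The contributions are at most $4\vartheta_0^{-2}$ and $C\sum f_ng(2^n)$.

For small $\eta_0$ and $w_-$, these bounds give $\Gamma\le\Gamma_0$ and $\beta\le\beta_0$, which closes the induction on $N$. The quantity $\beta_g$ is finite by truncation, so we can absorb it on the left. This gives
$$\beta_g\le C\sum_nr_ng(2^n)\le C\Phi^*(m)\qquad\text{for }m\ge n_0.$$
Pure words add at most $C2^{-m}\le C\Phi^*(m)$. This proves part (b).

Finally, under $\mathbb P_+$ all windows are full with probability at least $1/2$. The sum in part (c) thus has mean at least $ct^{d+1}$. It is always at most $Ct^{d+1}$, and part (c) follows. ∎
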